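# Exact Excess-Mass and Minimum-Volume Ellipsoids in Linear Time for Smooth Random Data in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Abstract: The excess-mass ellipsoid and the minimum-volume ellipsoid of $n$ points in $\mathbb R^d$ can be found by enumeration in order $n^{d(d+3)/2+1}$ operations. For fixed $d\ge2$ and independent observations with sufficiently smooth densities, we give an algorithm that uses $O(n)$ real-number operations and returns the exact optimizer, except with probability $\exp(-n^c)$. The level or coverage must stay away from its extremes, and for the minimum-volume ellipsoid the density must be positive. The population optimum need not be unique or nondegenerate. In particular, the result applies to every data set in the unit ball once Gaussian noise of fixed variance is added. If the densities are positive and have bounded derivatives of all orders, the minimum-volume ellipsoids for all coverages between $\beta$ and $1-\beta$ are found together in $O(n^{1+\epsilon})$ operations, with the same kind of guarantee. The proofs rest on an isolation theorem for the near-maximizers of an empirical process with arbitrary drift.

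keywords: contour estimation, minimum volume ellipsoid, exact algorithm, branch and bound, smoothed analysis, empirical process, isolation lemma.

## 1 Introduction

Hartigan (1987) and Müller and Sawitzki (1991) estimate a density contour by the set whose empirical mass most exceeds a multiple of its volume. Nolan (1991) studied this estimator for ellipsoids. If $N(E)$ is the number of observations in $E$ and $V(E)$ is its volume, the $\alpha$-level excess-mass ellipsoid maximizes

$$N(E)-n\alpha V(E). \tag{1}$$

It is always one of the minimum-volume ellipsoids of Rousseeuw (1985): for some $h$, it is the smallest ellipsoid that contains $h$ observations. At regular elliptical densities both estimators converge at the cube-root rate (Nolan 1991; Davies 1992). Kim and Pollard (1990) and Berthet and Einmahl (2022) give more general limit theorems.

Computing these estimators is another matter. An optimal ellipsoid is determined by at most $D=d(d+3)/2$ observations, and trying every choice takes order $n^{D+1}$ operations. This is the bound $O(n^6)$ that Nolan gives for the plane. That paper therefore turns to an approximation, adapted from the subsampling method of Rousseeuw and Leroy (1987).

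In this paper we show that, for smooth random data in fixed dimension, the exact optimizer can be found at a cost proportional to that of reading the data. One pass sorts the observations into buckets. After it, the ellipsoid for any level or coverage away from the extremes is found in $o(n)$ operations, with failure probability $\exp(-n^c)$. If the density is smooth enough, nothing is assumed about the uniqueness or curvature of the population optimum. If the population maximizers of excess mass are finite in number and nondegenerate, two derivatives suffice for (1). For a positive density with bounded derivatives of all orders, we also find the minimum-volume ellipsoids for all $\beta n\le h\le(1-\beta)n$ at a total cost of $O(n^{1+\epsilon})$.

Exact algorithms for the minimum-volume ellipsoid were given by Cook, Hawkins and Weisberg (1993) and, using branch and bound, by Agulló (1996). We know of no earlier algorithm for either problem, even one allowed to fail on atypical samples, with a proved running time whose exponent stays bounded as $d$ grows. Worst-case results point the other way. The minimum-volume problem is NP-hard when $d$ is part of the input (Bernholt 2006). The related least median of squares problem is as hard as testing points for affine degeneracy (Erickson, Har-Peled and Mount 2006). Gao, Shan, Srinivas and Vijayaraghavan (2025) approximate the smallest ellipsoid in time polynomial in $d$, at a loss in both volume and coverage.

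An informal argument shows what has to be proved. Cover the parameter space with cubes of side $\delta$. Within one cube only about $n\delta$ observations change sides, so $N$ departs from a smooth function by about $\sqrt{n\delta}$. A few evaluations estimate the maximum over the cube to this accuracy. We discard the cubes that fall short, halve $\delta$, and repeat. The question is how many cubes survive. A quadratic drift controls their number while $\delta>n^{-1/3}$. Below that scale the noise dominates, and an exact solution requires going down to about $1/n$.

We show that the noise itself keeps the number small. Suppose a cube is nearly optimal. Moving a few observations inward across the boundary of one of its ellipsoids makes it beat every distant cube, and hardly changes the likelihood of the sample. A cube is therefore not much more likely to be nearly best than to be best among a set of well-separated cubes. The latter probabilities add up to at most one.

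Several of the ideas have precedents. Searches of this kind locate the maximum of a Brownian path with few evaluations (Calvin, Hefter and Herzwurm 2017; Grill, Valko and Munos 2018). Mount et al. (2007) use branch and bound for the least median of squares line. Portnoy and Koenker (1997) speed up quantile regression by lumping together observations whose side is already known. Our counting argument is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the winner gaps of Beier and Vöcking (2006), where the coefficients of a linear objective are random. Here the positions of the points are random, and isolation is needed at every scale.

The results have two limitations. The algorithm does not certify its answer, and it can err on an exceptional sample. Also, the constants grow very fast with $d$, and the theorems apply only for very large $n$. We make no claim about practical speed.

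Section 2 fixes the assumptions and describes a typical sample. Section 3 presents the algorithm and Section 4 states its running times. Section 5 contains the isolation theorem, and Section 6 proves the results of Section 4.

## 2 The Set-up

Fix $d\ge2$. Write an ellipsoid as $E_\theta=\{\mu+\Lambda y:|y|\le1\}$, where $\Lambda$ is symmetric and positive definite, and regard $\theta=(\mu,\Lambda)$ as a point of $\mathbb R^D$ with the maximum norm $\|\cdot\|$. We abbreviate $N(E_\theta)$ to $N(\theta)$, and do the same for other set functions. Thus $V(\theta)=v_d\det\Lambda$, with $v_d$ the volume of the unit ball.

The observations $X_1,\dots,X_n$ are independent, with densities $p_1,\dots,p_n$. Let $P$ be the distribution with density $p=n^{-1}\sum p_i$, and put $Z=N-nP$. Fix an integer $k\ge2$ and constants $L\ge1$ and $0<\beta<1/2$. We use two conditions.

(A) The partial derivatives of each $p_i$ of orders $0,\dots,k$ are continuous and bounded by $L$, and $P\{|x|>L\}\le\beta/2$.

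(B) $p(x)\ge\ell(|x|)$ for a fixed positive continuous function $\ell$.

**Definition:** *A level $\alpha$ is admissible if $\alpha\ge\beta$ and $\sup_E[P(E)-\alpha V(E)]\ge\beta$. An ellipsoid is optimal for $\alpha$ if it maximizes (1) over all ellipsoids.* □

**Definition:** *An integer $h$ is admissible if $\beta n\le h\le(1-\beta)n$. An ellipsoid is optimal for $h$ if it has the least volume among all ellipsoids with $N(E)\ge h$.* □

For a fixed continuous density, any level with $0<\alpha<\sup p$ is admissible once $\beta$ is small enough.

The letters $C$ and $c$ denote positive constants that depend only on $d,k,L,\beta$ and, where (B) is assumed, on $\ell$. All statements are for $n$ larger than a constant of the same kind. The algorithm has one tuning parameter, an integer $t$ with

$$(\log n)^2\le t\le n^{1/(54D(d+1))}. \tag{2}$$

In particular, $t$ exceeds any given constant.

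Put $a=\beta/(4(2L)^d)$ and

$$R=a^{-1}+L+\max(\beta^{-1},v_dL^d)/(v_da^{d-1}).$$

Let $\Theta_R$ be the set of $\theta$ with $|\mu|\le R$ and all eigenvalues of $\Lambda$ in $[1/R,R]$. Write $\Theta=\Theta_{2R}$. This set is compact and convex.

Each $\theta$ defines polar coordinates $x=\mu+\tau^{1/d}\Lambda\omega$, where $\tau=\tau_\theta(x)\ge0$ and $|\omega|=1$. In these coordinates

$$dx=V(\theta)\,d\tau\,d\omega,$$

with $d\omega$ the uniform probability on the sphere. The shell $S(\theta,u)=\{|\tau_\theta-1|\le u\}$ has volume at most $2uV(\theta)$. Both $\tau_\theta(x)$ and $\tau_\theta(x)^{2/d}$ are Lipschitz in $(\theta,x)$ on $\Theta\times\{|x|\le8R\}$. Hence

$$E_\theta\,\triangle\,E_{\theta^*}\subset S(\theta,C\|\theta-\theta^*\|),\qquad \theta,\theta^*\in\Theta. \tag{3}$$

The average density on the boundary of $E_\theta$ is denoted by

$$b(\theta)=\int p(\mu+\Lambda\omega)\,d\omega .$$

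The first lemma says that distant ellipsoids have little boundary in common.

**2.1. Lemma:** *Let $\theta,\theta^*$ be distinct points of $\Theta$, and put $q(\omega)=\tau_{\theta^*}(\mu+\Lambda\omega)^{2/d}-1$. For $u>0$, the set $\{|q|\le u\}$ has $d\omega$-measure at most $C(u/\|\theta-\theta^*\|)^{1/4}$.*

**Proof:** Let $\epsilon=\max|q|$. We first show that $\|\theta-\theta^*\|\le C\epsilon$, for which we may assume that $\epsilon$ is small. The boundary of $E_\theta$ lies between the ellipsoids $E_\pm=\{\tau_{\theta^*}^{2/d}\le1\pm\epsilon\}$, so $E_\theta\subset E_+$. The interior of $E_-$ is either contained in $E_\theta$ or disjoint from it. The second case would give $V(\theta)\le C\epsilon$, which is impossible in $\Theta$.

Thus the support functions $y\cdot\mu+|\Lambda y|$ of $E_\theta$ and $E_{\theta^*}$ differ by at most $C\epsilon$ on unit vectors. Their odd parts give $|\mu-\mu^*|\le C\epsilon$, and their even parts give $|y\cdot(\Lambda^2-\Lambda^{*2})y|\le C\epsilon$. If $y$ is a unit eigenvector of $\Lambda-\Lambda^*$ with eigenvalue $\lambda$, the last quadratic form equals $\lambda\,y\cdot(\Lambda+\Lambda^*)y$. So $|\lambda|\le C\epsilon$, as claimed.

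Now take a great circle through a point where $|q|=\epsilon$. On it, $q$ is a trigonometric polynomial of degree two. If $\{|q|\le u\}$ has length $m$ on this circle, it contains five points at mutual distances at least $m/10$. Lagrange interpolation at these points gives $\epsilon\le Cu/m^4$. Integrate the resulting bound on $m$ over the great circles through the chosen point. The polar Jacobian is bounded, so the lemma follows. □

We recall a theorem of John (1948); see also Welzl (1991). A finite set that lies in no hyperplane has a unique smallest enclosing ellipsoid, called its Löwner ellipsoid. This is also the Löwner ellipsoid of at most $D$ of the points, all of them on its boundary.

**2.2. Lemma:** *Suppose (A) holds. With probability at least $1-e^{-2t}$,*

*(i) $|Z(E)|\le C\sqrt{nt}$ for every ellipsoid $E$;*

*(ii) $|Z(\theta)-Z(\theta^*)|\le C(\sqrt{nt\|\theta-\theta^*\|}+t)$ for all $\theta,\theta^*\in\Theta$;*

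*(iii) $N(S(\theta,u))\le C(nu+t)$ for all $\theta\in\Theta$ and $0\le u\le1$;*

*(iv) for every admissible $\alpha$ or $h$ an optimal ellipsoid exists, and every optimal ellipsoid has its parameter in $\Theta_R$ and is the Löwner ellipsoid of the observations it contains.*

**Proof:** Ellipsoids pick out only polynomially many subsets of $n$ points. Symmetrization therefore bounds the expectation of $\sup_E|Z(E)|$ by $C\sqrt{n\log n}$. The bounded differences inequality then gives (i), except with probability $e^{-3t}$. Both steps need only independence.

For (ii) and (iii), first take $\theta,\theta^*$ in a $1/n$-net of $\Theta$ and let $u\le2$ be a multiple of $1/n$. By (3), the variance of $Z(\theta)-Z(\theta^*)$ is at most $Cn\|\theta-\theta^*\|$. The mean of $N(S(\theta,u))$ is at most $Cnu$. By Bernstein's inequality, each of these $Cn^{2D+1}$ assertions fails with probability at most $2e^{-3t}$. The Lipschitz property of $\tau$ extends (iii) to all arguments. Then (3) and (iii) extend (ii), at an additional cost of $Ct$.

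Almost surely no $d+1$ observations lie in a hyperplane. By (i), the supremum of (1) is at least $\beta n-o(n)$, so in both problems only ellipsoids with more than $d$ observations compete. Each of these is strictly improved by passing to the Löwner ellipsoid of its observations, unless it already is that ellipsoid. There are finitely many Löwner ellipsoids, so an optimum exists.

By (i), an optimal $E$ has $P(E)\ge3\beta/4$. Its volume is at most $1/\beta$ in the first problem. In the second it is at most $v_dL^d$, because the ball $\{|x|\le L\}$ contains at least $h$ observations. The part of $E$ in that ball has mass at least $\beta/4$ and at most $(2L)^d\lambda_{\min}(\Lambda)$. So $\lambda_{\min}\ge a$. The volume now bounds $\lambda_{\max}$, and $|\mu|\le L+\lambda_{\max}$. This gives $\theta\in\Theta_R$. □

## 3 Enclosing Ellipsoids and the Search Algorithm

We count arithmetic operations on real numbers, square roots, comparisons and integer parts at unit cost. Integer parts are needed only to compute bucket addresses. By quantifier elimination, any statement about a bounded number of real inputs that is given by a fixed first-order formula can be decided in $O(1)$ operations (Basu, Pollack and Roy 2006). Such statements include comparisons between maxima of polynomials of bounded degree over semialgebraic sets of bounded complexity. They also include whether a point lies in the Löwner ellipsoid of $D$ given points. The algorithm reports its answer exactly, as a list of at most $D$ observations whose Löwner ellipsoid it is.

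Both problems maximize $U(N(\theta),V(\theta))$ for a function $U$ that is nondecreasing in its first argument. For a level $\alpha$, take $U(m,v)=m-n\alpha v$. For a count $h$, take $U(m,v)=-v$ if $m\ge h$, and $-\infty$ otherwise.

A *cell* of side $\delta$ is a closed cube of the grid $\delta\mathbb Z^D$. For a cell $Q$, let $Q^+$ be the concentric cube of side $3\delta$. An observation is *undecided* for $Q$ if it lies in $E_\theta$ for some but not all $\theta\in Q^+$. The side $\delta$ runs through the powers of 2 in $[t^4/n,\,t^{-2}]$, from the largest down. With each side goes the tolerance

$$s=t\big(\sqrt{n\delta}+n\delta^k\big),\qquad\text{for which}\qquad t^3\le s\le 2n\delta/t. \tag{4}$$

At the first side, the active cells are those that meet $\Theta_R$. The search then repeats three steps.

1. For each active $Q$, evaluate $N$ on the regular grid of $k^D$ points in $Q^+$. Let $\pi_Q$ be the interpolating polynomial, of degree at most $k-1$ in each variable.

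2. Put
$$\overline U(Q)=\max_{\theta\in Q}U(\pi_Q(\theta)+s,V(\theta)),\qquad \underline U(Q)=\max_{\theta\in Q^+}U(\pi_Q(\theta)-s,V(\theta)).$$
The cell $Q$ *survives* if $\overline U(Q)\ge\underline U(Q^*)$ for every active $Q^*$.

3. If $\delta$ is not the last side, split each survivor into $2^D$ cells. These are the next active cells.

At the last side, take each survivor $Q$ and each set of at most $D$ of its undecided observations that lies in no hyperplane. If the parameter of the Löwner ellipsoid of this set is in $Q$, evaluate $U$ there exactly. Return the best of these candidates.

Every $Q^+$ that occurs lies in $\Theta$. The algorithm needs to know only $R$, $k$ and $t$. It remains to say how $N$ is evaluated, and we use two methods.

*Buckets.* One pass files the observations in $[-4R,4R]^d$ into cubical buckets with side $\gamma$ of order $n^{-1/(d+1)}$. To evaluate $N(\theta)$, add the sizes of the buckets that lie inside $E_\theta$, and inspect the observations in the remaining buckets that meet it. The latter lie in $S(\theta,C\gamma)$. On the event of Lemma 2.2 the cost is

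$$C(\gamma^{-d}+n\gamma+t)\le Cn^{d/(d+1)}. \tag{5}$$

The undecided observations of a cell of the last side are listed in the same way and at the same cost.

*Lists.* Store with each cell its undecided observations and the number of observations that lie in $E_\theta$ for every $\theta\in Q^+$. These determine $N$ on $Q^+$. By (3) and Lemma 2.2(iii), the list has at most $Cn\delta$ entries. The enlarged cube of a child lies in that of its parent, so the child's record is obtained from the parent's in $Cn\delta$ operations. A cell of the first side costs $Cn$.

## 4 Running Times

The first result makes no assumption about where or how the population criterion attains its maximum. The proofs are given in Section 6.

**4.1. Theorem:** *Suppose (A) holds and $t$ satisfies (2). Form the buckets, in $O(n)$ operations. With probability at least $1-e^{-t}$, the search returns an optimal ellipsoid for every admissible $\alpha$ and, if (B) holds, for every admissible $h$. On the same event each search takes at most*

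$$Cn^{d/(d+1)}\big(n^{D/(2k-1)}+t^{27D}\big)$$

*operations. This is $o(n)$ if $2k-1>D(d+1)$.* □

Under the last condition we may stop the search after $n$ operations and take $t$ as large as (2) allows. The algorithm then takes $O(n)$ operations on every input and fails with probability at most $\exp(-n^c)$. In the plane, nine derivatives are enough. The population maximizers may form a continuum, as they do for a spherically symmetric density whenever one of them is not a centered ball.

The theorem also gives a smoothed analysis in the sense of Spielman and Teng (2004), at a fixed noise level. Let $x_1,\dots,x_n$ be arbitrary points of the unit ball, and let $X_i$ be $x_i$ plus independent $N(0,\sigma^2I)$ noise. For every $k$ and $\beta$, conditions (A) and (B) hold with $L$ and $\ell$ independent of the points and of $n$. So no configuration remains hard after the perturbation.

When the population optimum is nondegenerate, much less smoothness is needed.

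**4.2. Theorem:** *Suppose*

*(i) the observations are a sample from a fixed $P$ that satisfies (A) with $k=2$;*

*(ii) $\alpha$ is admissible, and $P(\theta)-\alpha V(\theta)$ has finitely many maximizers, each with a negative definite Hessian.*

*Then, with probability at least $1-e^{-t}$, the search with buckets returns an optimal ellipsoid for $\alpha$ in $Cn^{d/(d+1)}t^{27D}=o(n)$ operations after the first pass. Here the constants may depend on $P$ and $\alpha$.* □

This covers the elliptical densities of Nolan's limit theorem, provided they have two bounded continuous derivatives.

The last result concerns all coverages at once. Run the searches for all admissible $h$ together, using lists, and compute the record and interpolant of each cell only once.

**4.3. Theorem:** *Suppose (A) and (B) hold and $t$ satisfies (2). With probability at least $1-e^{-t}$, the joint search returns an optimal ellipsoid for every admissible $h$, in a total of at most*

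$$Cn^{1+D/k}\,t^{27D}$$

*operations.* □

If the densities have bounded derivatives of every order, suitable choices of $k$ and $t$ give $O(n^{1+\epsilon})$ operations and failure probability $\exp(-n^c)$, for any $\epsilon>0$. The output has order $n$ ellipsoids, so the exponent cannot be lowered below one. Let $V_h$ be the least volume for the count $h$. Maximizing $h-n\alpha V_h$ over admissible $h$ then yields the excess-mass ellipsoid at every level for which it contains an admissible number of observations.

## 5 Isolation of Near-Maximizers

The next theorem bounds the set of near-maximizers of $N-\phi$. The penalty $\phi$ is essentially arbitrary. It may cancel the mean of $N$, and it may impose constraints by taking the value $+\infty$. Of condition (A), the proof uses only that the densities are bounded and Lipschitz.

**5.1. Theorem:** *Suppose (A) holds, and let $b_0>0$. Suppose*

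*(i) $\phi:\Theta\to(-\infty,\infty]$ is a nonrandom Borel function that is bounded below and finite somewhere;*

*(ii) $\phi(\theta)=\infty$ whenever $b(\theta)<b_0$;*

*(iii) $r\ge t$, and $w=t^9r^2/n$ is at most $t^{-2}$.*

*Then, with probability at least $1-e^{-2t}$, the set*

$$\{\theta\in\Theta: N(\theta)-\phi(\theta)\ge\sup_\Theta(N-\phi)-r\} \tag{6}$$

*is covered by $Ct^{9D+1}$ cubes of side $w$. The constants may depend on $b_0$, but not on $\phi$ or $r$.*

**Proof:** Consider the cubes $Q$ of the grid $w\mathbb Z^D$ on which $\phi$ is somewhere finite. There are at most $n^D$ of them. In each, choose a point $\theta_Q$ with $\phi(\theta_Q)<\infty$, and put

$$Y_Q=\sup_{Q\cap\Theta}(N-\phi).$$

Call $Q$ *high* if $Y_Q\ge\sup(N-\phi)-r$. The high cubes cover (6).

Color the cubes by their grid coordinates modulo $t^9+1$. Distinct cubes of one color are then at least $t^9w$ apart. Fix a color class $\mathcal C$, and let $K$ be the number of its high cubes. For $I\subset\mathcal C$ with $|I|=t$, define the events

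$$H_I=\{\text{every cube in }I\text{ is high}\},\qquad T_I=\Big\{\min_{Q\in I}Y_Q>\max_{Q\in\mathcal C\setminus I}Y_Q\Big\}.$$

The events $T_I$ are disjoint. We shall prove that

$$\mathbf P(H_I)\le e\,\mathbf P(T_I)+e^{-ct^2}. \tag{7}$$

There are at most $n^{Dt}$ sets $I$, and $t\ge(\log n)^2$. Summing (7) therefore gives $\mathbf E\binom Kt\le3$. Since $\binom{8t}{t}\ge8^t$, it follows that $\mathbf P(K\ge8t)\le3\cdot8^{-t}$. There are $(t^9+1)^D$ colors and $8>e^2$, so the theorem follows.

*Moving the observations.* To prove (7), fix $I$ and put

$$W=tw\le1/t,\qquad \eta=\frac1{t^8r}.$$

Then

$$n\eta W=t^2r,\qquad n\eta^2W=t^{-6}. \tag{8}$$

Let $S_Q=S(\theta_Q,W)$. In the polar coordinates of $\theta_Q$, let $\sigma_Q$ be the reflection $(\tau,\omega)\mapsto(2-\tau,\omega)$ of $S_Q$. It preserves Lebesgue measure and exchanges the outer half $S_Q^+=\{1<\tau\le1+W\}$ with the inner half $S_Q^-=\{1-W\le\tau<1\}$. On $S_Q$ put

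$$m_{iQ}(x)=\min\{p_i(x),p_i(\sigma_Qx)\}.$$

Independently for each $i$, choose $Q$ uniformly from $I$. If $X_i\in S_Q^+$, move it to $\sigma_QX_i$ with probability $\eta\,m_{iQ}(X_i)/p_i(X_i)$. Call this a move of type $Q$. The resulting observations are independent, with densities

$$\tilde p_i=p_i+\frac\eta t\sum_{Q\in I}m_{iQ}\big(1_{S_Q^-}-1_{S_Q^+}\big).$$

Write $\tilde{\mathbf P}$ for their joint law and $\tilde N$ for their counting measure.

*The likelihood changes little.* We have $\tilde p_i=p_i(1+\xi_i)$ with $|\xi_i|\le(\eta/t)\sum_{Q\in I}1_{S_Q}\le\eta$. Also $\mathbf E\,\xi_i(X_i)=0$, and Jensen's inequality gives $\mathbf E\,\xi_i(X_i)^2\le C\eta^2W$. Let $\mathcal L=\prod(1+\xi_i(X_i))$. Use $t^2\eta\le1$, the bound $e^y\le1+y+y^2$ for $|y|\le1$, and (8), to get

$$\mathbf E\,\mathcal L^{t^2}\le\prod_i\big(1+t^4\,\mathbf E\,\xi_i(X_i)^2\big)\le\exp(Ct^{-2})\le e.$$

Splitting according to whether $\mathcal L\le e$, we obtain

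$$\tilde{\mathbf P}(T_I)=\mathbf E[\mathcal L;T_I]\le e\,\mathbf P(T_I)+e^{2-t^2}. \tag{9}$$

*The cubes in $I$ gain.* Choose $C_0$ so that $|\tau_\theta-\tau_{\theta_Q}|\le C_0w$ on $S_Q$ for all $\theta\in Q\cap\Theta$. Call a move *useful for $Q$* if it has type $Q$ and starts at a point with $\tau_{\theta_Q}>1+C_0w$. Such a move increases $N(\theta)$ by one for every $\theta\in Q\cap\Theta$.

For $x\in S_Q$, let $z$ be the point of $\partial E_{\theta_Q}$ with the same direction $\omega$. Both $x$ and $\sigma_Qx$ are within $CW$ of $z$, so $m_{iQ}(x)\ge p_i(z)-CW$. For $Q\in I$, the expected number of useful moves is therefore at least

$$\frac{n\eta}t\,V(\theta_Q)(W-C_0w)(b_0-CW)\ge c_1tr, \tag{10}$$

where $c_1>0$ is a constant.

*All other effects are small.* Let $Q^*\in\mathcal C$. Call a move *stray for $Q^*$* if it is not useful for $Q^*$ but changes $N(\theta)$ for some $\theta\in Q^*\cap\Theta$. The expected number of stray moves of type $Q^*$ is at most $Cn\eta w/t=Cr$.

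Consider a stray move of type $Q\ne Q^*$. The segment from $x$ to $\sigma_Qx$ has length at most $CW$, contains $z$, and meets $\partial E_\theta$ for some $\theta$ within $w$ of $\theta_{Q^*}$. Hence

$$|\tau_{\theta_{Q^*}}(z)^{2/d}-1|\le CW.$$

By Lemma 2.1, this confines $\omega$ to a set of measure at most $C(W/(t^9w))^{1/4}=Ct^{-2}$. Summed over the $t$ types, the expected number of such moves is at most $Cn\eta Wt^{-2}=Cr$.

Put $g=c_1tr/8$, so that $g>r$. Each of the numbers just considered is a sum of independent indicators. Chernoff's bounds show that, except with probability $2n^De^{-ctr}$, every $Q\in I$ has at least $4g$ useful moves and every $Q^*\in\mathcal C$ has at most $g$ stray moves. In that case

$$\tilde N\ge N+3g\ \text{ on the cubes of }I,\qquad \tilde N\le N+g\ \text{ on the cubes of }\mathcal C\setminus I,$$

at all their points in $\Theta$. If the original sample is also in $H_I$, then the moved sample is in $T_I$. Thus

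$$\mathbf P(H_I)\le\tilde{\mathbf P}(T_I)+2n^De^{-ctr}.$$

Since $r\ge t$, this and (9) prove (7). □

## 6 Proofs of Theorems 4.1, 4.2 and 4.3

Call a side $\delta$ *fine* if

$$\delta\le n^{-1/(2k-1)}\quad\text{and}\quad\delta\le t^{-15}/4.$$

The last side is fine. At a fine side, $s\le2t\sqrt{n\delta}$. We apply Theorem 5.1 with

$$r=2t^2\sqrt{n\delta},\qquad w=4t^{13}\delta.$$

Then $r\ge ts$, so $r$ exceeds any constant multiple of $s$. The theorem gives the following statement.

$$\text{The set (6) meets at most }Ct^{22D+1}\text{ cells of side }\delta. \tag{11}$$

We use (11) for at most $n^C$ nonrandom pairs $(\phi,\delta)$, specified below. All these conclusions and those of Lemma 2.2 hold together with probability at least $1-e^{-t}$. We work on that event.

**Proof of Theorem 4.1:** *The answer is exact.* The formula

$$P(\theta)=\det\Lambda\int_{|y|\le1}p(\mu+\Lambda y)\,dy$$

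shows that $P(\theta)$ has bounded derivatives up to order $k$ on $\Theta$. So on $Q^+$ the function $nP$ is within $Cn\delta^k$ of a polynomial of degree $k-1$. By Lemma 2.2(ii), $Z$ is within $C(\sqrt{nt\delta}+t)$ of a constant there. Interpolation reproduces such polynomials, and its norm depends only on $k$ and $D$. Hence

$$|N-\pi_Q|\le s\quad\text{on }Q^+. \tag{12}$$

Let $\hat\theta$ be optimal. By (12), no $\underline U(Q)$ exceeds the optimal value, while $\overline U(Q)$ is at least that value if $\hat\theta\in Q$. Since $\hat\theta\in\Theta_R$, a cell $\hat Q$ containing $\hat\theta$ survives at every side.

The ellipsoid $E_{\hat\theta}$ is the Löwner ellipsoid of at most $D$ observations on its boundary. A slight contraction excludes them and keeps the parameter in $\hat Q^+$, so they are undecided for $\hat Q$. Thus $E_{\hat\theta}$ is among the final candidates, all of which are evaluated exactly.

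*Survivors for a level $\alpha$.* If $Q$ survives, then $\overline U(Q)\ge\underline U(\hat Q)$. By (12), some $\theta\in Q$ satisfies

$$N(\theta)-n\alpha V(\theta)\ge\max_E\,[N(E)-n\alpha V(E)]-4s. \tag{13}$$

Write $J=P-\alpha V$. By (4) and Lemma 2.2(i), $J(\theta)\ge\sup J-o(1)$. Compare $E_\theta$ with the smaller ellipsoid $\{\tau_\theta\le1-u\}$. Since $p$ is Lipschitz, polar coordinates give

$$uV(\theta)\big(\alpha-b(\theta)-Cu\big)\le o(1).$$

Taking $u$ to be a small constant shows that $b(\theta)\ge\beta/2$.

An admissible level is at most $L$. Round it to a multiple $\alpha^*$ of $1/n$, which changes (1) by at most $C$ on $\Theta$. Let $\phi=n\alpha^*V$ where $b\ge\beta/2$, and $\phi=\infty$ elsewhere. There are $Cn$ such penalties. At a fine side, (13) puts $\theta$ in the set (6) for this $\phi$. So by (11) there are at most $Ct^{22D+1}$ survivors.

*Survivors for a count $h$.* By (B), $p\ge c$ on every ellipsoid with parameter in $\Theta$, and so $b\ge c$ on $\Theta$. Enlarge $E_{\hat\theta}$ to $\{\tau_{\hat\theta}\le1+u\}$, with $u=C_1s/n$. The expected count increases by at least $cC_1s$. By Lemma 2.2(ii) and $s\ge t^3$, the actual increase differs from this mean by $o(s)$. For a large constant $C_1$, the enlarged ellipsoid therefore contains at least $h+2s$ observations. By (4), its parameter lies in $\hat Q^+$.

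It follows from (12) that $\underline U(\hat Q)\ge-V(\hat\theta)-Cs/n$. Hence each survivor contains a point $\theta$ with

$$N(\theta)\ge h-2s,\qquad V(\theta)\le v,$$

where $v$ is the least multiple of $1/n$ above $V(\hat\theta)+Cs/n$.

Now let $\theta^*\in\Theta$ have $V(\theta^*)\le v$. For a large constant $C_2$, the ellipsoid $\{\tau_{\theta^*}\le1-C_2s/n\}$ has volume less than $V(\hat\theta)$. So it contains fewer than $h$ observations, and Lemma 2.2(iii) gives $N(\theta^*)\le h+Cs$. Therefore

$$N(\theta)\ge N(\theta^*)-Cs\quad\text{for all }\theta^*\in\Theta\text{ with }V(\theta^*)\le v. \tag{14}$$

Let $\phi=0$ where $V\le v$, and $\phi=\infty$ elsewhere. Again there are $Cn$ such penalties, and (11) leaves at most $Ct^{22D+1}$ survivors at each fine side.

*The cost.* At any side there are at most $C\delta^{-D}$ cells. The sides that are not fine thus contribute at most $C(n^{D/(2k-1)}+t^{15D})$ cells in all. There are at most $t$ sides, so the total number of active cells is at most

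$$C\big(n^{D/(2k-1)}+t^{22D+2}\big). \tag{15}$$

Each needs $k^D$ evaluations, at the cost (5). Step 2 needs a bounded number of operations per cell, since the largest $\underline U$ is found by successive comparisons.

At the last side each survivor has at most $Ct^4$ undecided observations. It yields at most $Ct^{4D}$ candidates, each counted from its list in $Ct^4$ operations. Once the lists are formed, the final step costs $Ct^{26D+5}\le Ct^{27D}$. This proves the bound. By (2), $t^{27D}\le n^{1/(2d+2)}$, which gives the last assertion. □

**Proof of Theorem 4.2:** Only the sides with $\delta>n^{-1/3}$ need a new count. For these, $s\le2tn\delta^2$. The maximizers of $J$ lie in $\Theta_R$, by the argument for Lemma 2.2(iv). For $\theta\in\Theta$, let $\theta_0$ be the nearest maximizer and put $\rho=\|\theta-\theta_0\|$. Assumption (ii) and compactness give $J(\theta_0)-J(\theta)\ge c\rho^2$.

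If $\theta$ satisfies (13), then Lemma 2.2(ii) and $1/n<\delta^3$ yield

$$c\rho^2\le 8t\delta^2+C\big(\sqrt{t\rho\delta^3}+t\delta^3\big).$$

So $\rho\le C\sqrt t\,\delta$, and at most $Ct^{D/2}$ cells survive. The first side has at most $Ct^{2D}$ active cells. The term $n^{D/(2k-1)}$ can therefore be dropped from (15). □

For Theorem 4.3 we must show that the searches for different $h$ share most of their cells. We use the algebraic lemma of Yomdin and Gromov, in the cellular form proved by Binyamini and Novikov (2021).

**6.1. Theorem:** *A semialgebraic set $A\subset(0,1)^m$ is the union of the images of finitely many continuously differentiable maps $\Phi$ with the following properties. Each is defined on a product of $m$ factors, each equal to $(0,1)$ or $\{0\}$. Its partial derivatives are bounded by one. Its $j$th coordinate depends only on the first $j$ variables and is strictly increasing in the $j$th. The number of maps is bounded in terms of $m$ and the number and degrees of the polynomials that define $A$.* □

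We need one consequence. For $0<\delta<1$, the first coordinate axis can be divided into $O(1/\delta)$ points and open intervals with this property:

$$\text{if }v,v^*\text{ lie in one piece and }(v^*,y^*)\in A,\text{ then }(v,y)\in A\text{ for some }y\text{ with }\|y-y^*\|\le\delta. \tag{16}$$

To see this, note that the first coordinate of each $\Phi$ is either constant or an increasing function $\Phi_1(u_1)$. Cut the axis at the constant values, at the endpoints of the ranges of the functions $\Phi_1$, and at the values $\Phi_1(j\delta)$ for integers $0<j<1/\delta$. If $(v^*,y^*)=\Phi(u)$ and $v$ lies in the same open interval as $v^*$, then a change of at most $\delta$ in $u_1$ moves the first coordinate to $v$. The other coordinates move by at most $\delta$.

**Proof of Theorem 4.3:** Fix a fine side $\delta$. Call $\theta\in\Theta$ *efficient* if $N(\theta)\ge N(\theta^*)-Cs$ for all $\theta^*\in\Theta$ of the same volume, with $C$ as in (14). A cell that survives for any admissible $h$ contains an efficient point. We claim that the efficient points meet at most

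$$Cn^{D/k}\,\delta^{-1}\,t^{22D+1} \tag{17}$$

cells.

Cover $\Theta$ by $Cn^{D/k}$ closed cubes of side $cn^{-1/k}$, and let $B$ be the intersection of one of them with $\Theta$. By Taylor's theorem there is a nonrandom polynomial $\pi$ of degree at most $k-1$ with $|nP-\pi|\le1$ on $B$. For $\theta\in B$ put

$$\psi(\theta)=\max\{\pi(\theta^*):\theta^*\in B,\ V(\theta^*)=V(\theta)\},\qquad f=\psi-\pi\ge0.$$

Let $F=t\sqrt n$. If $\theta\in B$ is efficient, Lemma 2.2(i) gives

$$f(\theta)\le Cs+C\sqrt{nt}+2\le F,$$

because $s\le2t\sqrt{n\delta}\le2\sqrt n$.

The nonrandom set

$$A=\{(V(\theta),\theta,f(\theta)/F):\theta\in B,\ f(\theta)\le F\}$$

lies in a fixed box. It is defined by a formula of bounded size, so it is semialgebraic of bounded complexity, whatever the coefficients of $\pi$. Rescale the box and apply (16). This divides the volume axis into $C/\delta$ pieces. For each piece, let $\phi=\psi$ at those $\theta\in B$ that have $f(\theta)\le F$ and $V(\theta)$ in the piece, and let $\phi=\infty$ elsewhere.

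Let $\theta\in B$ be efficient, and take the $\phi$ that belongs to the piece containing $V(\theta)$. If $\phi(\theta^*)<\infty$, then (16) provides $\theta^{**}\in B$ with

$$V(\theta^{**})=V(\theta),\qquad\|\theta^{**}-\theta^*\|\le C\delta,\qquad|f(\theta^{**})-f(\theta^*)|\le CF\delta.$$

Since $N-\psi=Z+(nP-\pi)-f$, Lemma 2.2(ii) gives

$$(N-\psi)(\theta^*)-(N-\psi)(\theta^{**})\le C(\sqrt{nt\delta}+t)+2+CF\delta.$$

Also $\psi(\theta^{**})=\psi(\theta)$, so efficiency gives

$$(N-\psi)(\theta^{**})-(N-\psi)(\theta)\le Cs.$$

The two bounds add up to at most $Ct\sqrt{n\delta}\le r$. Thus $\theta$ belongs to the set (6) for this $\phi$. Applying (11) to each $B$ and each piece proves (17).

A cell of side $\delta$ costs $Cn\delta$ operations by the list method. By (17), the children of the survivors at any one fine side cost $Cn^{1+D/k}t^{22D+1}$ in total. The remaining active cells number at most $C(n^{D/(2k-1)}+t^{15D})$, and each costs at most $Cn$.

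Once the records and interpolants are available, the search for a single $h$ needs a bounded number of operations for each of the cells counted in (15), and $Ct^{27D}$ operations for its final step. There are at most $n$ values of $h$ and at most $t$ sides. Adding these costs gives the stated bound. The answers are exact by Theorem 4.1. □
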